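# A short proof of ultimate boundedness in abnormal source identification for parabolic distributed parameter systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Feng and Li proved that their adaptive estimator of an abnormal spatio-temporal (S-T) source in a linear parabolic distributed parameter system (DPS) has uniformly ultimately bounded errors. They assume a matching condition, a $3\times3$ block linear matrix inequality (LMI), and bounds on the fast-mode output, its derivative, and the derivative of the slow source. In this paper, the theorem is deduced from one scalar identity for an eigenvector of the error dynamics. No Lyapunov function is constructed, and only the first diagonal block of the LMI is used. The argument also gives an ultimate bound that is no larger than the original one when the full LMI holds. A heat rod example shows that strictly more gains are covered.

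## I. Introduction

A fault in a thermal or reaction process can often be represented by an unknown source in a parabolic equation. Feng and Li [1] estimate such a source from finitely many outputs, using an observer for the slow modes and a proportional-integral estimation law. Their main result [1, Theorem 1] states that the state and source errors are uniformly ultimately bounded (UUB), provided that certain signals are bounded and the gains satisfy an LMI and a matching condition.

The estimation law comes from the fast adaptive fault estimation algorithm of Zhang, Jiang and Cocquempot [2], who also give an LMI design; see [3] as well. The proof in [1] is the only earlier proof of the theorem known to us. It differentiates a block diagonal Lyapunov function, applies a weighted Young inequality twice, absorbs the remaining cross terms into the LMI, and integrates with a comparison lemma.

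However, the error system is linear and time-invariant, and its unforced part is a damped oscillator. The stability of such oscillators is the subject of the classical Kelvin–Tait–Chetaev theory [4]. Their eigenvalues can be located by pairing the quadratic eigenvalue equation with its eigenvector [5]. It is also known from Landau's passivity approach that a positive proportional term can be added to an integral adaptation law without loss of stability [6]. These ideas are not new, and our contribution is to apply them to the theorem of [1]. No result of [1]–[6] is invoked in the proof.

This route has two advantages:

- First, there are no cross terms to estimate. A comparison of signs in one scalar identity replaces the Lyapunov computation.
- Second, five of the six distinct blocks of the LMI are unnecessary, as are its five auxiliary parameters.

Section II recalls the setting and the theorem. Section III derives the error dynamics, and Section IV contains the proof and two corollaries. Section V gives an example, and Section VI concludes. The Appendix compares constants and is not needed for the proof.

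## II. Preliminaries and problem statement

### A. System description

The plant in [1] is

$$
\frac{\partial x}{\partial t}=a_1\frac{\partial x}{\partial z}+a_2\frac{\partial^2x}{\partial z^2}+a_3x+k_ub_u^T(z)u(t)+f(z,t)
$$

on a bounded interval, with unknown source $f$ and measured output $y(t)\in\mathbb R^{n_y}$. The theorem is formulated for its modal representation

$$
\dot x_s=A_sx_s+B_{u,s}u+f_s,\qquad y=C_sx_s+y_f. \tag{1}
$$

Here $x_s,f_s\in\mathbb R^m$ are the coefficients of $x,f$ along the slow eigenfunctions $\phi_s=(\phi_1,\dots,\phi_m)^T$, and $y_f$ is the output of the remaining modes. Nothing about the plant other than (1) is needed for the theorem.

The inverse S-T model of [1] is

$$
\begin{aligned}
\dot{\hat x}_s&=A_s\hat x_s+B_{u,s}u+\hat f_s-Le_y,\qquad e_y=C_s\hat x_s-y,\\
\dot{\hat f}_s&=-\Gamma F(\dot e_y+\sigma e_y),
\end{aligned}\tag{2}
$$

where $L,F\in\mathbb R^{m\times n_y}$, $\sigma>0$ and $\Gamma=\Gamma^T>0$. The errors are

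$$
e_x=\hat x_s-x_s,\qquad e_f=\hat f_s-f_s,\qquad e=\begin{bmatrix}e_x\\ e_f\end{bmatrix}.
$$

All matrices are real, $a^*$ is the conjugate transpose of $a$, and $\|\cdot\|$ is the Euclidean or induced norm. Differentiated signals are locally absolutely continuous, and relations involving derivatives hold almost everywhere.

We call $e$ *UUB with ultimate bound $\rho$* if, for all $r,\delta>0$, there is a $T$, independent of $t_0\ge0$, such that $\|e(t_0)\|\le r$ implies $\|e(t)\|\le\rho+\delta$ for $t\ge t_0+T$.

### B. Problem statement

The statement to be proved is the following.

> **Theorem 1 of [1].** Let $y_f,\dot y_f,\dot f_s$ be bounded. Let $(A_s,C_s)$ be observable, let $C_s$ have full column rank, and let the spectrum of the plant split into slow and stable fast parts as in [1, Assumption 5]. Suppose that scalars $\mu_1,\mu_2,\varepsilon_1>0$ and symmetric positive definite matrices $P,G_1,G_2$ satisfy $P=FC_s$ and, with $X=PL$,
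>
> $$
> \Xi=\begin{bmatrix}\Xi_{11}&*&*\\ \frac1\sigma(XC_s-PA_s)&\Xi_{22}&*\\ X^T&F^T-\frac1\sigma X^T&-\varepsilon_1I\end{bmatrix}<0, \tag{3}
> $$
>
> where the blocks $*$ are given by symmetry and
>
> $$
> \Xi_{11}=PA_s+A_s^TP-XC_s-C_s^TX^T,\qquad \Xi_{22}=-\tfrac2\sigma P+\tfrac1{\sigma\mu_1}G_1+\tfrac1{\sigma\mu_2}G_2.
> $$
>
> Then $e_x$ and $e_f$ are UUB.

## III. Error dynamics of the inverse S-T model

Put $M=A_s-LC_s$ and $P=FC_s$. Since $e_y=C_se_x-y_f$, equations (1) and (2) give

$$
\begin{aligned}
\dot e_x&=Me_x+e_f+Ly_f,\\
\dot e_f&=-\Gamma P(\dot e_x+\sigma e_x)+\Gamma F(\dot y_f+\sigma y_f)-\dot f_s.
\end{aligned}
$$

Substituting the first line into the second yields

$$
\dot e=He+d,\qquad H=\begin{bmatrix}M&I\\-\Gamma P(M+\sigma I)&-\Gamma P\end{bmatrix}, \tag{4}
$$

where $d=B_1y_f+B_2\dot y_f+B_3\dot f_s$ and

$$
B_1=\begin{bmatrix}L\\ \Gamma(\sigma F-PL)\end{bmatrix},\qquad B_2=\begin{bmatrix}0\\ \Gamma F\end{bmatrix},\qquad B_3=\begin{bmatrix}0\\-I\end{bmatrix}.
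$$

## IV. Theoretical analysis

We keep only Assumptions 1 and 2 of [1], which read as follows.

**Assumption 1.** The signals $w_1=y_f$, $w_2=\dot y_f$ and $w_3=\dot f_s$ satisfy $\|w_i(t)\|\le\bar w_i<\infty$ for $t\ge0$.

Thus $\|d(t)\|\le\bar d:=\sum_i\|B_i\|\bar w_i$.

**Theorem 1.** *Under Assumption 1, suppose that $P=FC_s$ is symmetric positive definite and*

$$
PM+M^TP<0. \tag{5}
$$

*Then, for every $\sigma>0$ and $\Gamma=\Gamma^T>0$, all eigenvalues of $H$ have negative real part, and $e_x$ and $e_f$ are UUB.*

Since $X=PL$, the left side of (5) is $\Xi_{11}$, a diagonal block of $\Xi$. Hence (3) implies (5), and **Theorem 1 contains Theorem 1 of [1]**.

**Proof.** Let $\lambda\in\mathbb C$ be an eigenvalue of $H$ with eigenvector $(a,b)\in\mathbb C^m\times\mathbb C^m$. The first block row gives $b=\lambda a-Ma$, so $a\ne0$. The second then reads

$$
\lambda(\lambda a-Ma)+(\lambda+\sigma)\Gamma Pa=0.
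$$

As $\sigma\Gamma Pa\neq0$, we have $\lambda\ne0$. Multiplying on the left by $\lambda^{-1}a^*P$ gives

$$
\lambda\,a^*Pa+\Big(1+\frac\sigma\lambda\Big)(Pa)^*\Gamma(Pa)=a^*PMa. \tag{6}
$$

The right side has real part $\frac12a^*(PM+M^TP)a<0$. If $\operatorname{Re}\lambda\ge0$, then also $\operatorname{Re}(1/\lambda)\ge0$, and the left side has positive real part. Therefore $\operatorname{Re}\lambda<0$.

By the Jordan form of $H$, there are $c,\kappa>0$ with $\|\exp(Ht)\|\le c\exp(-\kappa t)$ for $t\ge0$. The solution of (4) is

$$
e(t)=\exp(H(t-t_0))e(t_0)+\int_0^{t-t_0}\exp(H\tau)\,d(t-\tau)\,\mathrm d\tau. \tag{7}
$$

Hence $\|e(t)\|\le c\exp(-\kappa(t-t_0))\|e(t_0)\|+c\bar d/\kappa$, and $e$ is UUB. $\blacksquare$

**Remark 1.** For $d=0$, eliminating $e_f$ from (4) gives

$$
P\ddot e_x+(P\Gamma P-PM)\dot e_x+\sigma P\Gamma Pe_x=0.
$$

This is the oscillator mentioned in Section I. Its mass and stiffness are positive definite, and by (5) so is the symmetric part of its damping.

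Formula (7) also gives a sharper ultimate bound,

$$
\rho_*=\max_{v\in\mathbb R^{2m},\ \|v\|=1}\ \sum_{i=1}^3\bar w_i\int_0^\infty\|v^T\exp(H\tau)B_i\|\,\mathrm d\tau<\infty.
$$

**Corollary 1.** *Under the hypotheses of Theorem 1,*

$$
\|e(t)\|\le\|\exp(H(t-t_0))e(t_0)\|+\rho_*,\qquad t\ge t_0. \tag{8}
$$

*Moreover, $\rho_*$ is the least constant for which (8) holds when $d=\sum_iB_iw_i$ and the $w_i$ range independently over measurable signals with $\|w_i(t)\|\le\bar w_i$.*

*If in addition the eigenfunctions are orthonormal and $\|f(\cdot,t)\|_{L^2}^2\le f_2$, as in [1, Corollary 1], then the S-T error $\phi_s^T\hat f_s-f$ has ultimate bound $(\rho_*^2+f_2)^{1/2}$ in $L^2$.*

**Proof.** The inner product of the integral in (7) with any unit vector is at most $\rho_*$, which proves (8). For minimality, fix a maximizing $v$ and a time $t$, and take $e(t_0)=0$. Choose $w_i(t-\tau)$ of length $\bar w_i$ in the direction of $B_i^T\exp(H^T\tau)v$, and zero where this vector vanishes. Then

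$$
v^Te(t)=\sum_i\bar w_i\int_0^{t-t_0}\|v^T\exp(H\tau)B_i\|\,\mathrm d\tau,
$$

which tends to $\rho_*$ as $t\to\infty$. Finally, orthogonality gives

$$
\|\phi_s^T\hat f_s-f\|_{L^2}^2=\|e_f\|^2+\|f-\phi_s^Tf_s\|_{L^2}^2\le\|e_f\|^2+f_2.\qquad\blacksquare
$$

**Remark 2.** The theorem of [1] names no constant, but its proof produces an ultimate bound $\rho$. That proof uses only the sizes of $w_1,w_2,w_3$, so minimality gives $\rho_*\le\rho$ whenever (3) holds. The Appendix checks this comparison.

The derivative bounds can also be relaxed. For this purpose, write the estimation law in its integrated form (compare [1, Remark 3]):

$$
\hat f_s=\theta-\Gamma Fe_y,\qquad\dot\theta=-\sigma\Gamma Fe_y. \tag{9}
$$

**Corollary 2.** *With the law (9), Theorem 1 remains true if Assumption 1 is replaced by the following: $y_f$ is bounded and measurable, and $f_s=g+h$ with $g$ Lipschitz and $h$ bounded and measurable.*

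**Proof.** The vector $\zeta=e-B_2y_f-B_3h$ has components $e_x$ and $\theta-\Gamma Pe_x-g$, so it is locally absolutely continuous. Differentiating these components gives

$$
\dot\zeta=He+B_1y_f+B_3\dot g=H\zeta+\big[H(e-\zeta)+B_1y_f+B_3\dot g\big].
$$

Both $e-\zeta$ and the bracket are bounded. The estimate following (7) therefore shows that $\zeta$, and hence $e$, is UUB. $\blacksquare$

In particular, bounded sources with jumps are allowed.

**Remark 3.** No LMI solver is required to find gains. If $C_s$ has full column rank, take $F=(C_s^TC_s)^{-1}C_s^T$ and $L=(A_s+kI)F$ with $k>0$. Then $P=I$ and $M=-kI$, so (5) holds.

## V. Numerical example

The heat rod of [1, Section V], with two slow modes and two point sensors, has

$$
A_s=\begin{bmatrix}-3&0\\0&-6\end{bmatrix},\qquad C_s=\frac1{\sqrt\pi}\begin{bmatrix}1&\sqrt2\\1&-\sqrt2\end{bmatrix}.
$$

Keep the values $\sigma=1$ and $\Gamma=100I$ used there, and choose $L=0$ and $F=C_s^{-1}$. Then $P=I$ and $M=A_s$, so (5) holds. The characteristic polynomial of $H$ is

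$$
(\lambda^2+103\lambda+100)(\lambda^2+106\lambda+100).
$$

Its roots are approximately $-0.98$, $-102.02$, $-0.95$ and $-105.05$, in agreement with Theorem 1.

These gains do not satisfy (3) for any choice of the auxiliary parameters. The principal submatrix of $\Xi$ belonging to the second components of $e_x$ and $e_f$ is

$$
\begin{bmatrix}-12&6\\6&-2+s\end{bmatrix},\qquad s=\frac{(G_1)_{22}}{\mu_1}+\frac{(G_2)_{22}}{\mu_2}>0,
$$

and its determinant $-12-12s$ is negative. Thus (5) admits strictly more gains than (3).

## VI. Conclusion

The boundedness theorem of Feng and Li follows from the identity (6) and variation of constants. Under their signal bounds and the matching condition $FC_s=P=P^T>0$, the first diagonal block of their LMI suffices, for every positive definite learning rate and every $\sigma>0$.

## Appendix: Comparison with the original constants

To compare (8) with the estimate in [1], we condense the computation by which Feng and Li define their constants. Assume the hypotheses of their theorem, and put

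$$
W=\operatorname{diag}\big(P,(\sigma\Gamma)^{-1}\big),\qquad \alpha=\frac{\lambda_{\min}(-\Xi)}{\lambda_{\max}(W)},\qquad q_1=\varepsilon_1\bar w_1^2,
$$

$$
q_2=\frac{\mu_2}\sigma\lambda_{\max}(F^TG_2^{-1}F)\,\bar w_2^2,\qquad q_3=\frac{\mu_1}\sigma\lambda_{\max}(\Gamma^{-1}G_1^{-1}\Gamma^{-1})\,\bar w_3^2.
$$

Their bound [1, Eq. (23)] is

$$
\rho=\frac{\sqrt{q_1}+\sqrt{q_2}+\sqrt{q_3}}{\sqrt{\alpha\lambda_{\min}(W)}}.
$$

Let the $w_i$ be independent inputs as in Corollary 1. Set $V=e^TWe$, $\xi=(e^T,w_1^T)^T$, $p_1=-\Gamma^{-1}w_3$ and $p_2=Fw_2$. Along (4),

$$
\dot V=\xi^T\Xi\xi+\varepsilon_1\|w_1\|^2+\frac1\sigma\sum_{j=1}^2\Big(2e_f^Tp_j-\frac1{\mu_j}e_f^TG_je_f\Big)\le-\alpha V+q_1+q_2+q_3,
$$

because the $j$th summand has maximum $\mu_jp_j^TG_j^{-1}p_j$ over $e_f$.

Starting from $e=0$, we get $V\le(q_1+q_2+q_3)/\alpha$. The integral in (7) therefore has norm at most $\rho$ for all such inputs, and Corollary 1 gives $\rho_*\le\rho$.

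For zero inputs, the same identity gives $\dot V\le-\alpha V$, so

$$
\|\exp(Ht)e(0)\|\le\sqrt{\exp(-\alpha t)V(0)/\lambda_{\min}(W)}.
$$

Hence each of the two terms in (8) is at most the corresponding term in the final estimate [1, Eq. (24)].
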